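# NEARLY TIGHT HARDNESS OF TENSOR NUCLEAR NORM ALIGNMENT FOR NEARLY IDENTICAL VIEWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the alignment problem in DTMVC, a multi-view clustering model that rotates $V$ orthonormal embeddings of dimension $c$ to minimize the tensor nuclear norm of their stack. Its solver is guaranteed only to approach stationary points. We ask how much more an efficient algorithm could guarantee, measuring an alignment by the excess of its norm over the consensus value $c$. When the view projectors differ by at most $V^{-1/2}$ in operator norm, a non-iterative spectral alignment is within a factor $6\sqrt V$ of optimal. We prove a nearly matching lower bound. For every sufficiently large fixed $V$, with $c$ part of the input, no polynomial-time algorithm achieves a factor $\kappa\sqrt{V/\log V}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, where $\kappa>0$ is an absolute constant. This holds even when the projectors are inverse-polynomially close. Under the same assumptions, on unrestricted inputs, the norm itself cannot be approximated within $\kappa V^{1/12}$. The first lower bound extends to the complete DTMVC objective on time-series inputs, after each term is shifted to have minimum zero, for all fixed positive regularization weights.

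## 1 INTRODUCTION

A spectral embedding $F_v\in\mathbb R^{n\times c}$ represents a subspace in an arbitrary orthonormal basis. To keep these bases from affecting a tensor penalty, DTMVC (Anonymous, 2027) replaces the usual regularizer by an aligned one:

$$
\begin{aligned}
\text{Direct:}\quad&\|(F_v)_v\|_{\rm TNN},\\
\text{Aligned:}\quad&\min_{R_v\in \mathrm O(c)}\|(F_vR_v)_v\|_{\rm TNN}.
\end{aligned}
$$

Here the tensor nuclear norm (TNN) sums the nuclear norms of the Fourier slices taken across views. The convergence theorem for DTMVC shows that accumulation points of its solver are first-order stationary. It gives no bound on their objective values.

Least-squares alignment suggests that such a bound might be available. That problem can be solved exactly when the views are sufficiently close (Ling, 2021), and DTMVC is designed to bring its views close. We show that closeness does not make TNN alignment tractable.

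The difference comes from the Fourier transform. Suppose all views span the range of $H$. The TNN is then minimized by the constant stack $H$, but also by every rotating stack $(HU^v)_v$ with $U$ orthogonal and $U^V=I$. Choosing $U$ assigns a frequency to each embedding direction. An arbitrarily small disagreement between views can break the tie among these assignments in a way that encodes a hard labeling problem.

Our contributions are:

- We prove that the excess of the aligned TNN over $c$ is hard to approximate within $\Omega(\sqrt{V/\log V})$, even for inverse-polynomially close views. For unrestricted views, the norm itself is hard to approximate within $\Omega(V^{1/12})$. Both results assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, large fixed $V$, and growing $c$.
- We give a spectral alignment with factor $6\sqrt V$ for views within distance $V^{-1/2}$. On this class, the best polynomial-time factor is thus determined up to $O(\sqrt{\log V})$.
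- We realize the hard instances as time-series data and transfer the first lower bound to the shifted DTMVC objective. This covers the weights used in its main experiments.

## 2 RELATED WORK

**Tensor regularization.** The TNN is a standard way to couple views (Xie et al., 2018). Ji et al. (2026) examine its sensitivity to ordering when the transform runs over samples. The TNN of a given tensor is easy to compute, unlike the projective nuclear norm (Friedland & Lim, 2018). The hardness studied here comes entirely from alignment, and we know of no earlier approximation bounds for that problem.

**Alignment and its complexity.** Generalized Procrustes alignment, in its maximization form, has a constant-factor approximation (Naor et al., 2014). Briët et al. (2017) prove tight constant-factor hardness for the related noncommutative Grothendieck problem, and Shu (2026) proves NP-hardness of unbalanced Procrustes alignment. The closest precedent is Bandeira et al. (2014), who encode linear unique games in random signals to rule out constant-factor approximation of multireference alignment. Their unknowns are cyclic shifts. Ours are arbitrary orthogonal matrices, so we must also exclude solutions that mix the variables of the labeling problem.

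**Proof techniques.** Our labeling test follows the noise-stability method of Khot et al. (2007) and Mossel et al. (2010), with label pairs grouped as in Dinur et al. (2009). We control matrix-valued solutions using an inequality of Haagerup & Thorbjørnsen (1999) and the decoupling approach to quantum expanders of Pisier (2014a). The last ingredient is a matrix-valued uncertainty inequality in the spirit of Donoho & Stark (1989), which we prove here.

## 3 PROBLEM FORMULATION

**Notation.** Views are indexed by $\mathbb Z_V$, and $\omega=e^{2\pi\mathrm i/V}$. We write $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. Logarithms are natural. For a real or complex matrix sequence $G=(G_v)$, set

$$
\widehat G_\ell=\frac1V\sum_v\omega^{-\ell v}G_v,\qquad
\|G\|_{\rm TNN}=\sum_\ell\|\widehat G_\ell\|_*,\qquad
\|\widehat G\|_F^2=\sum_\ell\|\widehat G_\ell\|_F^2 .
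$$

This agrees with the TNN normalization in DTMVC. For sequences with $c$ columns, Cauchy–Schwarz and Parseval give

$$
\|G\|_{\rm TNN}\le\sqrt{Vc}\,\|\widehat G\|_F,\qquad
\|\widehat G\|_F^2=\frac1V\sum_v\|G_v\|_F^2. \tag{1}
$$

### 3.1 The Aligned Tensor Penalty

Suppose $G_v^\top G_v=I_c$ for all $v$. Then $\sum_\ell\widehat G_\ell^*\widehat G_\ell=I_c$, so the singular values $\sigma_{\ell j}$ of the slices lie in $[0,1]$ and their squares sum to $c$. The *excess* therefore satisfies

$$
\operatorname{ex}(G):=\|G\|_{\rm TNN}-c=\sum_{\ell,j}\sigma_{\ell j}(1-\sigma_{\ell j})\ge0. \tag{2}
$$

For orthonormal embeddings $F_v$ with projectors $P_v=F_vF_v^\top$, define the optimum and the *spread* by

$$
\operatorname{OPT}(F)=\min_{R_v\in\mathrm O(c)}\operatorname{ex}\big((F_vR_v)_v\big),\qquad
\delta(F)=\max_{u,v}\|P_u-P_v\|_2 .
$$

Subtracting $c$ does not change the minimizers. It makes the optimum zero when all views agree.

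Both quantities depend only on the subspaces, which are given by rational bases. Our constructions use real numbers that can be rounded to polynomially many bits. The objectives have polynomial Lipschitz constants and all gaps are at least inverse-polynomial, so this rounding is harmless. Algorithms may be randomized, with success probability at least $2/3$.

### 3.2 The DTMVC Objective

DTMVC minimizes

$$
\mathcal O=\sum_v\alpha_v^rE_v(F_v)
-\gamma\binom V2^{-1}\sum_{u<v}\langle P_uH,P_vH\rangle
+\lambda\|(F_vR_v)_v\|_{\rm TNN} \tag{3}
$$

over orthonormal $F_v,H\in\mathbb R^{n\times c}$, orthogonal $R_v$, and probability vectors $\alpha$. For $F=[f_1,\dots,f_c]$, the fitting energy is

$$
E_v(F)=\tfrac12\operatorname{Tr}(F^\top\Delta_vF)-b_{2,v}
+\beta\Big(\sqrt c\,\|\mathcal W_v\|_F-\Big\langle\mathcal W_v,\sum_\ell f_\ell^{\otimes3}\Big\rangle\Big),
$$

where $b_{2,v}$ is the minimum of the trace term. We need two properties of the preprocessing.

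- For scalar trajectories, $\Delta_v$ averages two Euclidean distance matrices, one for the trajectories and one for their first differences. Each is scaled to unit off-diagonal mean.
- The tensor $\mathcal W_v$ is supported on triples formed by a sample and two of its ten nearest neighbors. Triples with a zero side have weight zero, and equilateral triples with positive sides have positive weight. If nonzero, $\mathcal W_v$ has unit Frobenius norm.

Let $\mathcal O_0$ be the sum of the minima of the three terms of (3), taken separately. The *shifted objective* is $\mathcal O-\mathcal O_0\ge0$.

## 4 APPROXIMATION

### 4.1 Spectral Alignment

Let $H$ contain $c$ leading eigenvectors of $\bar P=V^{-1}\sum_vP_v$. Take $R_v$ to be an orthogonal polar factor of $F_v^\top H$.

**Theorem 1.** *For every $V\ge2$ and every input $F$, this alignment, computed exactly, satisfies*

$$
\operatorname{ex}\big((F_vR_v)_v\big)\le3\big(\sqrt V+\delta(F)V\big)\operatorname{OPT}(F).
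$$

*In particular, its factor is at most $6\sqrt V$ when $\delta(F)\le V^{-1/2}$.*

The proof is in Appendix A.

### 4.2 Hard Instances

**Shift systems.** A *shift system* of size $k$ is an array $\mu(i,j,a)\ge0$, with rows $i\in[k]$, columns $j\in[k]$, and shifts $a\in\mathbb Z_V$, such that

$$
\sum_j\mu(i,j,a)=\sum_i\mu(i,j,a)=1/V. \tag{4}
$$

A *soft labeling* gives each column a nonnegative function $q_j$ on $\mathbb Z_V$ with total mass at most one. Row $i$ then observes

$$
p_i^q(\ell)=\sum_{j,a}\mu(i,j,a)\,q_j(\ell-a).
$$

A map $f:[k]\to\mathbb Z_V$ defines a soft labeling by point masses. Put $K=\lceil4\log V\rceil$. Call the system *concentrated* if

$$
\frac1k\sum_{i,\ell}\sqrt{p_i^f(\ell)}\le\sqrt K+1\quad\text{for some map }f, \tag{5}
$$

and *diffuse* if

$$
\frac1k\sum_{i,\ell}p_i^q(\ell)^2\le\frac{10}V\quad\text{for every soft labeling }q. \tag{6}
$$

**Random blocks.** Let $g_{ija}$ be $k\times k$ matrices whose entries are independent and uniform on $\{\pm k^{-1/2}\}$. With $N=k^2$, define the $N\times N$ matrices

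$$
\widehat Z_a=\sum_{i,j}\sqrt{\mu(i,j,a)}\;e_ie_j^\top\otimes g_{ija},\qquad
Z_v=\sum_a\omega^{av}\widehat Z_a. \tag{7}
$$

By (4), $\|\widehat Z\|_F^2=N$ for every choice of signs.

**View embeddings.** The *real form* of a complex matrix $T$ is $\begin{pmatrix}\operatorname{Re}T&-\operatorname{Im}T\\ \operatorname{Im}T&\operatorname{Re}T\end{pmatrix}$. Let $\mathsf Z_v$ be the real form of $Z_v$. For $c=2N$ and $\epsilon>0$, set

$$
F_v=\begin{pmatrix}I_c\\ \epsilon\mathsf Z_v\end{pmatrix}S_v,\qquad
S_v=(I_c+\epsilon^2\mathsf Z_v^\top\mathsf Z_v)^{-1/2}. \tag{8}
$$

A concentrated system yields a rotating alignment in which each row of the lower block occupies few frequencies. For a diffuse system, every alignment leaves a large TNN in at least one of the two blocks.

### 4.3 Hardness

**Theorem 2.** *There are absolute constants $\kappa>0$ and $V_0$ with the following property. Fix $V\ge V_0$, let $n$ and $c$ be part of the input, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

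*(i) For every fixed $b\ge1$, no polynomial-time algorithm approximates $\operatorname{OPT}(F)$ within $\kappa\sqrt{V/\log V}$, even on inputs with $\delta(F)\le c^{-b}$ and $c\ge V$.*

*(ii) On unrestricted inputs, no polynomial-time algorithm approximates the aligned norm $c+\operatorname{OPT}(F)$ within $\kappa V^{1/12}$.*

The proof, in Appendix B, covers both finding an alignment and estimating the optimal value. The inputs in (i) have spread at most $V^{-1/2}$. On that class, no efficient method can improve on the factor in Theorem 1 by more than $O(\sqrt{\log V})$.

## 5 CONSEQUENCES FOR DTMVC

DTMVC learns its embeddings and could, in principle, avoid subspaces that are hard to align. Suitable data prevent this.

**Theorem 3.** *Fix $r>1$, $\beta,\lambda>0$, $\gamma\ge0$, and $V\ge V_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm, given $c$ and a $V$-view time-series dataset, can guarantee a feasible point of (3) with*

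$$
\mathcal O-\mathcal O_0\le\kappa\sqrt{V/\log V}\,\big(\min\mathcal O-\mathcal O_0\big).
$$

*This holds even if every view has a single feature.*

The proof is in Appendix C. The theorem includes the settings $r=2$, $\beta=1$, $\gamma=10$, $\lambda=0.01$ of Anonymous (2027). It applies to their solver under any polynomial iteration budget and to any efficient replacement.

## 6 CONCLUSION

For nearly identical views, the best polynomial-time factor for the excess of the aligned TNN lies between $\Omega(\sqrt{V/\log V})$ and $6\sqrt V$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The lower bound also limits any approximation guarantee that could be added to the stationarity theorem for DTMVC.

These are worst-case results. They require growing $c$ and a large, unoptimized $V_0$, so they do not cover the three- and five-view datasets used to evaluate DTMVC. The remaining $\sqrt{\log V}$ gap is open. For unrestricted spread, our upper bound is only $O(V)$.

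## A PROOF OF THEOREM 1

*Proof.* Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $\bar P$. They lie in $[0,1]$ and sum to $c$. Put

$$
s=\sum_{j>c}\sqrt{p_j},\qquad t=\sum_{j>c}p_j=\sum_{j\le c}(1-p_j).
$$

Since $p_{c+1}\le\|(I-P_0)\bar P(I-P_0)\|_2\le\delta(F)^2$, we have $t\le\delta(F)s\le s$.

**Step 1. A lower bound on the optimum.** Every aligned stack $G$ satisfies $\sum_\ell\widehat G_\ell\widehat G_\ell^*=\bar P$. The horizontal concatenation of its slices therefore has nuclear norm $\operatorname{Tr}\bar P^{1/2}$. The triangle inequality gives

$$
\operatorname{OPT}(F)\ge\operatorname{Tr}\bar P^{1/2}-c=\sum_j\sqrt{p_j}\,(1-\sqrt{p_j}).
$$

If $p_{c+1}\le1/4$, this is at least $s/2$. Otherwise, each term with $j\le c$ is at least $(1-p_j)/3$, so the sum is at least $s-t+t/3\ge s/3$. In both cases, $s\le3\operatorname{OPT}(F)$.

**Step 2. The spectral alignment.** Write $G_v=F_vR_v$, $C_v=H^\top G_v$, and $G_v^\perp=(I-HH^\top)G_v$. The polar choice gives $0\preceq C_v\preceq I$ and $C_v^2=H^\top P_vH$. Since $G_v=H-H(I-C_v)+G_v^\perp$,

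$$
\operatorname{ex}(G)\le\|(I-C_v)_v\|_{\rm TNN}+\|G^\perp\|_{\rm TNN}=:\mathrm I+\mathrm{II}.
$$

The triangle inequality in each slice gives

$$
\mathrm I\le\sum_v\operatorname{Tr}(I-C_v)\le\sum_v\operatorname{Tr}(I-C_v^2)=Vt.
$$

Concavity of the trace of the square root gives

$$
\mathrm{II}\le\sqrt V\,\operatorname{Tr}\big[(I-HH^\top)\bar P(I-HH^\top)\big]^{1/2}=\sqrt V\,s.
$$

Thus $\operatorname{ex}(G)\le(\sqrt V+\delta(F)V)s$, and Step 1 completes the proof. □

## B PROOF OF THEOREM 2

*Proof.* Lemma 1 maps satisfiable formulas to concentrated shift systems and unsatisfiable formulas to diffuse ones. Apply (7) and (8) with $0<\epsilon\le V^{-1/4}$. Condition on the event in Lemma 2, which has probability at least $9/10$. In particular, $\|Z_v\|_2\le C_0$. Take $V_0\ge C_0^4$, so that $\epsilon C_0\le1$.

Each $P_v$ is within $\epsilon C_0$ of the projector onto the first $c$ coordinates. Hence

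$$
\delta(F)\le2C_0\epsilon. \tag{T2.1}
$$

**Step 1. Concentrated systems.** Take $f$ from (5) and set $U=\operatorname{diag}(\omega^{f(j)})\otimes I_k$. The Fourier slices of $(U^v)_v$ are the spectral projectors of $U$, so this sequence has TNN equal to $N$.

Slice $\ell$ of $(Z_vU^v)_v$ has $(i,j)$ block

$$
\sqrt{\mu(i,j,\ell-f(j))}\;g_{i,j,\ell-f(j)}.
$$

Each of the $k$ rows in block row $i$ therefore has norm $\sqrt{p_i^f(\ell)}$. A nuclear norm is at most the sum of the row norms, so

$$
\|(Z_vU^v)_v\|_{\rm TNN}\le N(\sqrt K+1).
$$

Let $R_v$ be the real form of $U^v$. Taking real forms respects products. It also doubles the TNN, because a fixed unitary change of basis turns the real form of $T$ into $T\oplus\overline T$.

Omitting $S_v$ from (8) changes $F_v$ by $F_v(I-S_v^{-1})$, whose operator norm is at most $C_0^2\epsilon^2$. Bounding this error by (1), we obtain

$$
\operatorname{OPT}(F)\le\big(\epsilon(\sqrt K+1)+C_0^2\epsilon^2\sqrt V\big)c. \tag{T2.2}
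$$

**Step 2. Diffuse systems.** Let the $R_v\in\mathrm O(c)$ be arbitrary, and put $G_v=F_vR_v$. The matrix $\Omega=2^{-1/2}[I_N,\ \mathrm iI_N]$ satisfies $\Omega\Omega^*=I$ and $\Omega\mathsf Z_v=Z_v\Omega$. Define

$$
X_v=\Omega S_vR_v,\qquad Y_v=Z_vX_v.
$$

Then $\frac12I\preceq X_vX_v^*\preceq I$, and

$$
X_v=[\Omega,0]G_v,\qquad\epsilon Y_v=[0,\Omega]G_v.
$$

Write $\|X\|_{\rm TNN}=AN$ and $\|Y\|_{\rm TNN}=BN$. Both $AN$ and $\epsilon BN$ are at most $\|G\|_{\rm TNN}$. Lemma 3 gives $A^2B\ge\kappa_0\sqrt V$, and therefore

$$
\|G\|_{\rm TNN}\ge\tfrac12(\kappa_0\epsilon\sqrt V)^{1/3}c. \tag{T2.3}
$$

To bound the excess, let $Q_\ell$ project onto the right singular vectors of $\widehat G_\ell$ with singular values above $1/2$. The ranks of these projectors sum to at most $4c=8N$. Since $\|\widehat Y\|_F^2\le N$, Cauchy–Schwarz gives $\sum_\ell\|\widehat Y_\ell Q_\ell\|_*\le3N$. By (2),

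$$
\operatorname{ex}(G)\ge\frac12\sum_\ell\|\widehat G_\ell(I-Q_\ell)\|_*
\ge\frac\epsilon2\sum_\ell\|\widehat Y_\ell(I-Q_\ell)\|_*
\ge\frac{\epsilon N}2(B-3).
$$

If $\operatorname{ex}(G)\le c$, then $A\le4$ and $B\ge\kappa_0\sqrt V/16$. For large $V_0$, this is at least $6$, so $B-3\ge B/2$. Consequently,

$$
\operatorname{OPT}(F)\ge\min\{1,\ \kappa_0\epsilon\sqrt V/128\}\,c. \tag{T2.4}
$$

**Step 3. Choice of $\epsilon$.** For $\epsilon\le V^{-1/2}$, the ratio of (T2.4) to (T2.2) is at least

$$
\frac{\kappa_0\sqrt V}{128(\sqrt K+1+C_0^2)}\ge2\kappa\sqrt{V/\log V} \tag{T2.5}
$$

for a small absolute $\kappa>0$. Since $c\ge V$, the choice $\epsilon=c^{-b}/(4C_0)$ is admissible. With (T2.1), it proves (i).

For $\epsilon=V^{-1/4}$, (T2.2) bounds the aligned norm by an absolute multiple of $c$, whereas (T2.3) is of order $V^{1/12}c$. This proves (ii), after decreasing $\kappa$ if necessary. □

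**Lemma 1.** *For every fixed $V\ge3$, there is a polynomial-time reduction from SAT to shift systems of size $k\ge V$. Satisfiable formulas give concentrated systems, and unsatisfiable formulas give diffuse systems.*

*Proof.* We use two published results.

*The 2-to-1 games theorem* (Dinur et al., 2018; Khot et al., 2023). A game consists of a bipartite edge multiset $\mathcal E$, alphabets $\Sigma,\Lambda$, and maps $\pi_e:\Sigma\to\Lambda$ with fibers of size at most two. Labels $t(u)\in\Sigma$ and $s(w)\in\Lambda$ satisfy $e=(u,w)$ if $\pi_e(t(u))=s(w)$. For every $\eta>0$, there are fixed alphabets for which it is NP-hard to distinguish whether the largest satisfiable fraction of edges is at least $1-\eta$ or at most $\eta$.

*Majority is Stablest* (Mossel et al., 2010, Theorem 4.4). For a function $h$ on $\mathcal X^\Lambda$ with the uniform measure, let $h_S$ be its Efron–Stein components, and set

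$$
\operatorname{Stab}_\rho(h)=\sum_S\rho^{|S|}\mathbb Eh_S^2,\qquad
\operatorname{Inf}_s^{\le d}(h)=\sum_{S\ni s,\ |S|\le d}\mathbb Eh_S^2.
$$

For finite $\mathcal X$, $\rho\in[0,1)$, and $\eta'>0$, there are $d\ge1$ and $\tau\in(0,1)$, independent of $\Lambda$, with the following property. If $h$ is $[0,1]$-valued and all these influences are at most $\tau$, then

$$
\operatorname{Stab}_\rho(h)\le(\mathbb Eh)^{2/(1+\rho)}+\eta'. \tag{L1.1}
$$

Here we have bounded the stability of a Gaussian half-space by hypercontractivity.

Take $\mathcal X=\mathbb Z_V^2$, $\rho=4/K$, and $\eta'=V^{-2}$. Then take a game with $\eta=\tau^2/(16dV^2)$.

**Step 1. Construction.** For each edge, fix an injection $\phi_e:\Sigma\to\Lambda\times\{1,2\}$ whose first component is $\pi_e$. Consider the following experiment.

1. Choose $e=(u,w)$, $x\in\mathbb Z_V^{\Lambda\times[K]}$, and $a\in\mathbb Z_V$ uniformly and independently.
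2. Independently for each $s\in\Lambda$, choose a uniform ordered pair of distinct indices $m_1,m_2\in[K]$. Set $(z_{s,1},z_{s,2})=(x_{s,m_1},x_{s,m_2})$.
3. Put $y=z\circ\phi_e$. Output row $(w,x)$, column $(u,y-a\mathbf1)$, and shift $a$.

Given $e$ and $a$, the vector $y$ is uniform. Thus the shift is independent of the row, and it is also independent of the column.

All row and column probabilities are multiples of $1/k$, where $k=|\mathcal E|V^{K|\Lambda|}$. Split each row and column into copies of probability $1/k$, and output independent uniform copies. Multiplying the joint law by $k$ gives an array $\mu$ satisfying (4).

**Step 2. Completeness.** Given labels satisfying a $1-\eta$ fraction of edges, assign $f(u,y)=y_{t(u)}$ to every copy of column $(u,y)$. On a satisfied edge,

$$
f(u,y-a\mathbf1)+a=y_{t(u)}\in\{x_{s(w),1},\dots,x_{s(w),K}\}.
$$

Let $\eta_w$ be the fraction of unsatisfied edges at $w$. Cauchy–Schwarz, applied inside and outside this list, gives

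$$
\sum_\ell\sqrt{p^f_{(w,x)}(\ell)}\le\sqrt K+\sqrt{V\eta_w}.
$$

Averaging and using $\eta\le1/V$ proves (5).

**Step 3. Soundness.** Adding mass to a soft labeling can only increase the left side of (6). We may therefore assume that each $q_j$ has mass one. Average over the copies of each column, fix $\ell$, and define

$$
f_u(y)=\frac1V\sum_aq_{(u,y-a\mathbf1)}(\ell-a),\qquad
h_w(z)=\mathbb E_{e=(u,w)}f_u(z\circ\phi_e).
$$

The expectation is over edges at $w$. Both functions take values in $[0,1]$ and have mean $1/V$. Moreover,

$$
p^q_{(w,x)}(\ell)=(T^{\otimes\Lambda}h_w)(x),\qquad
Th(x_1,\dots,x_K)=\mathbb E_{m_1\ne m_2}h(x_{m_1},x_{m_2}).
$$

The operator $T$ preserves constants and means. Terms with disjoint index pairs are independent, and two random pairs overlap with probability at most $4/K$. Hence $\operatorname{Var}(Th)\le\rho\operatorname{Var}(h)$. Applying this to each Efron–Stein component gives

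$$
\mathbb E_x\,p^q_{(w,x)}(\ell)^2\le\operatorname{Stab}_\rho(h_w). \tag{L1.2}
$$

Call $w$ exceptional if $\operatorname{Inf}_s^{\le d}(h_w)>\tau$ for some $s$, and label it by such an $s$. Influences are convex and at most one. Thus, for at least a $\tau/2$ fraction of edges at $w$,

$$
\frac\tau2\le\operatorname{Inf}_s^{\le d}\big(z\mapsto f_u(z\circ\phi_e)\big)
\le\sum_{t\in\pi_e^{-1}(s)}\operatorname{Inf}_t^{\le2d}(f_u).
$$

For each such edge, some $t\in\pi_e^{-1}(s)$ has influence at least $\tau/4$. Each $f_u$ has at most $8d/\tau$ such coordinates. Label $u$ by a uniform one, if one exists. The expected satisfied fraction is at least $\Pr(w\text{ exceptional})\,\tau^2/(16d)$. Soundness of the game therefore gives $\Pr(w\text{ exceptional})\le V^{-2}$.

By (L1.1), (L1.2), and $\rho\log V\le1$,

$$
\mathbb E_{w,x}\,p^q_{(w,x)}(\ell)^2\le V^{-2/(1+\rho)}+2V^{-2}\le(e^2+2)V^{-2}<10V^{-2}.
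$$

Summing over $\ell$ proves (6). □

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that, for any shift system of size $k\ge V$, the following holds with probability at least $9/10$. All matrices in (7) satisfy $\|Z_v\|_2\le C_0$. If the system is diffuse, then, simultaneously for all $D_m\succeq0$ with $\sum_mD_m\preceq I_N$,*

$$
\sum_\ell\|M_\ell\|_F^2\le\frac{C_0^2N}V,\qquad
M_\ell:=\sum_a\widehat Z_aD_{\ell-a}\widehat Z_a^\top. \tag{L2.1}
$$

*Proof.* **Step 1. A moment bound.** Let $\Theta_e$ be square matrices of order $p\le k^3$, and put

$$
\sigma^2=\max\Big\{\Big\|\sum_e\Theta_e\Theta_e^*\Big\|_2,\ \Big\|\sum_e\Theta_e^*\Theta_e\Big\|_2\Big\}.
$$

Let $\Gamma_e$ be independent $k\times k$ matrices with independent complex Gaussian entries of variance $1/k$. Theorem 3.3 of Haagerup & Thorbjørnsen (1999), in the form of Pisier (2014b, Remark 4.6), states that for $\sigma\le1$ and $0\le t\le k/2$,

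$$
\mathbb E\exp\Big(t\Big\|\sum_e\Theta_e\otimes\Gamma_e\Big\|_2^2\Big)\le pk\exp(4t+4t^2/k).
$$

At $t=k/2$, the right side is at most $e^{5k}$. Since $x\le e^{x^2/2}$, the operator norm of the sum has $L_k$ norm at most $e^5\sigma$.

Conditioning on the signs of the real parts turns $\Gamma_e$ into $\pi^{-1/2}g_e$, where $g_e$ is a sign matrix as in (7). Jensen's inequality gives

$$
\Big(\mathbb E\Big\|\sum_e\Theta_e\otimes g_e\Big\|_2^k\Big)^{1/k}\le C\sigma,\qquad C=\sqrt\pi\,e^5. \tag{L2.2}
$$

By (4), this applies to $Z_v$ with $\sigma=1$ and to $\widehat Z_a$ with $\sigma=V^{-1/2}$.

**Step 2. Fluctuations.** Define

$$
\Xi_v=\sum_a\omega^{av}\big(\widehat Z_a\otimes\widehat Z_a-\mathbb E[\widehat Z_a\otimes\widehat Z_a]\big).
$$

This is a matrix-valued quadratic form in the signs, with its diagonal terms removed. Let $\widehat Z'$ be an independent copy of $\widehat Z$. Decoupling gives

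$$
(\mathbb E\|\Xi_v\|_2^k)^{1/k}\le4\Big(\mathbb E\Big\|\sum_a\omega^{av}\widehat Z_a\otimes\widehat Z'_a\Big\|_2^k\Big)^{1/k}.
$$

To see this, choose a uniform random subset of the signs. Then $\Xi_v$ is four times the expectation, over this subset, of the terms whose first sign lies inside it and whose second sign lies outside. For a fixed subset, those terms have the law of a conditional expectation of the decoupled sum. Jensen's inequality proves the claim.

Given $\widehat Z'$, apply (L2.2) with coefficients $\omega^{av}\sqrt{\mu(i,j,a)}\,e_ie_j^\top\otimes\widehat Z'_a$. They have order $k^3$, and (4) gives $\sigma\le\max_a\|\widehat Z'_a\|_2$. By Step 1, this maximum has $L_k$ norm at most $V^{1/k}C/\sqrt V\le2C/\sqrt V$. Therefore

$$
(\mathbb E\|\Xi_v\|_2^k)^{1/k}\le8C^2/\sqrt V.
$$

Markov's inequality and $2V\cdot20^{-k}\le1/10$ now give, with probability at least $9/10$,

$$
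\max_v\|Z_v\|_2\le20C,\qquad\max_v\|\Xi_v\|_2\le160C^2/\sqrt V. \tag{L2.3}
$$

**Step 3. Matrix-valued labelings.** Assume (L2.3). Split each linear map $D\mapsto\widehat Z_aD\widehat Z_a^\top$ into its mean and its fluctuation. This gives $M_\ell=M_\ell^0+M_\ell^1$ for every choice of the $D_m$, including choices that depend on the signs.

Let $q_j(m)$ be $1/k$ times the trace of the $j$th diagonal block of $D_m$. This is a soft labeling. Since $\mathbb E[gDg^\top]=k^{-1}\operatorname{Tr}(D)I_k$ for a fixed $k\times k$ matrix $D$,

$$
M_\ell^0=\operatorname{diag}_i\big(p_i^q(\ell)\big)\otimes I_k.
$$

Diffuseness gives $\sum_\ell\|M_\ell^0\|_F^2\le10N/V$.

The map $D\mapsto M^1$ is a cyclic convolution whose Fourier symbols are the matrices $\Xi_v$. Also, $\sum_m\|D_m\|_F^2\le\sum_m\operatorname{Tr}D_m\le N$. Hence $\sum_\ell\|M^1_\ell\|_F^2\le(160C^2)^2N/V$. Taking $C_0=\sqrt{10}+160C^2$ proves the lemma. □

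**Lemma 3.** *Suppose $\|Z_v\|_2\le C_0$, $\|\widehat Z\|_F^2=N$, and (L2.1) holds. Let $X_v$ be complex matrices with $N$ rows and $\frac12I\preceq X_vX_v^*\preceq I$, and put $Y_v=Z_vX_v$. If $\|X\|_{\rm TNN}=AN$ and $\|Y\|_{\rm TNN}=BN$, then*

$$
A^2B\ge\kappa_0\sqrt V,
$$

*where $\kappa_0\in(0,1]$ depends only on $C_0$.*

*Proof.* We have $\widehat Y_\ell=\sum_m\widehat Z_{\ell-m}\widehat X_m$ and $\|\widehat Y\|_F^2\ge N/2$. In particular, $A,B>0$. Fix $\eta$ by $(1+2C_0)\sqrt\eta=1/5$.

Let $Q_m$ project onto the right singular vectors of $\widehat X_m$ with singular values above $\eta/A$. Let $L_\ell$ project onto the left singular vectors of $\widehat Y_\ell$ with singular values above $\eta/B$. Then

$$
\begin{aligned}
\sum_m\operatorname{Tr}Q_m&\le A^2N/\eta,&\qquad\sum_m\|\widehat X_m(I-Q_m)\|_F^2&\le\eta N,\\
\sum_\ell\operatorname{Tr}L_\ell&\le B^2N/\eta,&\qquad\sum_\ell\|(I-L_\ell)\widehat Y_\ell\|_F^2&\le\eta N.
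\end{aligned} \tag{L3.1}
$$

Let $\Pi$ be the spectral projector of $\sum_mQ_m$ for eigenvalues at most $A^2/\eta^2$. By (L3.1), $\operatorname{rank}(I-\Pi)\le\eta N$. With $W_\ell=\sum_m\widehat Z_{\ell-m}\widehat X_mQ_m\Pi$, decompose

$$
\begin{aligned}
\widehat Y_\ell={}&(I-L_\ell)\widehat Y_\ell+L_\ell\widehat Y_\ell(I-\Pi)\\
&+L_\ell\sum_m\widehat Z_{\ell-m}\widehat X_m(I-Q_m)\Pi+L_\ell W_\ell .
\end{aligned}
$$

Write $\mathrm I,\mathrm{II},\mathrm{III},\mathrm{IV}$ for the Frobenius norms of these four sequences.

**Bounds for I, II, and III.** Equation (L3.1) gives $\mathrm I\le\sqrt{\eta N}$. By Parseval,

$$
\mathrm{II}^2\le\frac1V\sum_v\|Z_vX_v(I-\Pi)\|_F^2\le C_0^2\eta N.
$$

Convolution with $\widehat Z$ has norm at most $C_0$, so (L3.1) also gives $\mathrm{III}\le C_0\sqrt{\eta N}$. Therefore

$$
\mathrm{IV}\ge\sqrt{N/2}-\sqrt N/5\ge\sqrt N/2. \tag{L3.2}
$$

**Bound for IV.** The matrix $W_\ell$ is the product of the block row $(\widehat Z_{\ell-m}\widehat X_m)_m$ and the block column $(Q_m\Pi)_m$. The squared operator norm of this column is $\|\Pi\sum_mQ_m\Pi\|_2\le A^2/\eta^2$.

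Set $D_m=\widehat X_m\widehat X_m^*$. These matrices satisfy $\sum_mD_m=V^{-1}\sum_vX_vX_v^*\preceq I$. With $M_\ell$ as in (L2.1), we have $W_\ell W_\ell^*\preceq(A/\eta)^2M_\ell$. Cauchy–Schwarz, (L3.1), and (L2.1) yield

$$
\mathrm{IV}^2\le\frac{A^2}{\eta^2}\sum_\ell\operatorname{Tr}(L_\ell M_\ell)
\le\frac{A^2}{\eta^2}\cdot B\sqrt{\frac N\eta}\cdot C_0\sqrt{\frac NV}.
$$

Comparing with (L3.2) proves the claim with $\kappa_0=\eta^{5/2}/(4C_0)$. □

## C PROOF OF THEOREM 3

*Proof.* Take the embeddings (8) with $\epsilon=c^{-2}$. Denote them by $F_v^\star\in\mathbb R^{2c\times c}$ and their projectors by $P_v^\star$. By duplicating the edges of the game, we may assume $c$ is arbitrarily large. Asymptotic notation below refers to $c\to\infty$, with $V$ and the model parameters fixed.

**Step 1. The trajectories.** Put

$$
\Upsilon=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
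\qquad\zeta=\frac1{4(8c+11)}.
$$

The matrix $\Upsilon$ has zero diagonal, zero row sums, and eigenvalues $1,-1,0,0$.

In view $v$, take $8c$ main points with distance matrix $\mathbf1\mathbf1^\top-I-\zeta\,\Upsilon\otimes P_v^\star$. Add eleven auxiliary points at distance $1-\zeta$ from each other and distance $1$ from every main point.

The squared-distance matrix differs from $\mathbf1\mathbf1^\top-I$ by at most $3\zeta$ entrywise, and hence by less than one in operator norm. It is therefore negative definite on $\mathbf1^\perp$. So the distances are Euclidean, and coordinates can be computed by factoring the centered Gram matrix.

Repeat each main point $m\ge88c$ times. Encode a point $(y_1,\dots,y_d)$ by the scalar trajectory

$$
(0,y_1,0,y_2,\dots,0,y_d,0).
$$

State and first-difference distances are both proportional to the prescribed distances. Standardization preserves this property. Thus $\Delta_v$ is the distance matrix of the samples, divided by an off-diagonal mean that is at most two.

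**Step 2. The fitting energies.** Consider vectors that vanish on the auxiliary samples, are constant on copies, and sum to zero. On them, the distance matrix acts as $-m(I+\zeta\,\Upsilon\otimes P_v^\star)$. The smallest eigenvalue on this space is $-m(1+\zeta)$, and its eigenspace is the range of $\iota F_v^\star$. Here $\iota$ is a linear isometry, independent of $v$, whose image vanishes on the auxiliary samples.

All other eigenvalues are at least $-m$. Indeed, differences between copies give $0$, and differences between auxiliary samples give $-(1-\zeta)$. On the span of the indicators of the main and auxiliary samples, the matrix has nonnegative diagonal and off-diagonal entry $\sqrt{88cm}\le m$.

The ten nearest neighbors of a main sample are copies of it, so its triples have weight zero. The neighbors of an auxiliary sample are the other ten auxiliary samples. Thus $\mathcal W_v$ has unit norm and is supported on auxiliary samples.

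Set $\varrho_v=\|(I-\iota P_v^\star\iota^\top)F_v\|_F$. The auxiliary rows of $F_v$ have Frobenius norm at most $\varrho_v$, and each column has norm one. The cubic score is therefore at most $\varrho_v^2$ in absolute value. With $e_0=\beta\sqrt c$, the eigenvalue gap gives

$$
E_v(F_v)\ge e_0+(m\zeta/4-\beta)\varrho_v^2, \tag{T3.1}
$$

and $E_v(F_v)=e_0$ when $\varrho_v=0$. Choose $m$ polynomial in $c$ and large enough that $m\zeta/4-\beta\ge e_0c^8$.

Minimizing the first term of (3) over $\alpha$ gives

$$
\psi(E)=\Big(\sum_vE_v^{-1/(r-1)}\Big)^{1-r}.
$$

This function is strictly increasing in each positive argument and homogeneous of degree one. Hence

$$
\mathcal O_0=e_0V^{1-r}-\gamma c+\lambda c.
$$

**Step 3. Transfer of the gap.** Take $F_v=\iota F_v^\star$, uniform weights, optimal alignments, and $H=\iota F_0^\star$. Since $\|(I-P_v)H\|_F^2\le c\,\delta(F^\star)^2$, each pair satisfies $\langle P_uH,P_vH\rangle\ge c-3c\,\delta(F^\star)^2$. By (T2.1),

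$$
\min\mathcal O-\mathcal O_0\le\lambda\operatorname{OPT}(F^\star)+o(\epsilon c).
$$

For the reverse inequality, consider any feasible point. If some $E_v(F_v)\ge2e_0$, the fitting term exceeds its minimum by at least

$$
e_0\big(\psi(2,1,\dots,1)-V^{1-r}\big)=\Omega(\sqrt c).
$$

This exceeds $\lambda\operatorname{OPT}(F^\star)$ for large $c$. Indeed, (1) applied to $F_v^\star-\binom{I_c}{0}$ shows that $\operatorname{OPT}(F^\star)=O(\epsilon c)=O(1/c)$.

Otherwise, (T3.1) gives $\varrho_v\le c^{-4}$ for all $v$. By the principal-angle decomposition, each $F_vR_v$ is within $\sqrt2\,\varrho_v$ in Frobenius norm of $\iota F_v^\star R'_v$ for some orthogonal $R'_v$. Equation (1) then bounds the excess below by $\operatorname{OPT}(F^\star)-o(\epsilon c)$. Consequently,

$$
\min\mathcal O-\mathcal O_0=\lambda\operatorname{OPT}(F^\star)+o(\epsilon c).
$$

Rounding the coordinates before making copies preserves the neighbor structure and changes the objective by an exponentially small amount. The baseline $\mathcal O_0$ is explicit, and the objective of a returned point can be evaluated efficiently. An algorithm as in Theorem 3 would therefore resolve the gap (T2.5), placing SAT in BPP. □
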